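\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\title{\Large\bf Saddle Flow Dynamics: Uncomputable Rates and the Limits of Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper characterizes the exponential convergence rates of saddle flow dynamics on quadratic programs. For the augmented Lagrangian of a strongly convex quadratic program with rational data and linearly independent constraints, the rates that occur are exactly the positive lower semicomputable real numbers. Some of these programs therefore have an uncomputable rate. Moreover, no algorithm estimates the rate to within a certain absolute constant, even for well-conditioned programs of a fixed size. The proof uses an output that forces every slowly decaying trajectory to carry out a prescribed computation. As an application, we construct a convex-concave function for which no system of checkable certificates identifies exactly the convergent trajectories.
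\end{abstract}

\section{Introduction}

Treating an optimization algorithm as a dynamical system turns questions about its performance into a search for certificates. A Lyapunov function or an integral quadratic constraint bounds all trajectories at once, and can often be found mechanically \cite{lrp}. Richer families of certificates give better bounds, and one may hope that a rich enough family gives the true one.

Saddle flow dynamics, which descend in one group of variables and ascend in the other, have been analyzed in this way since \cite{ahu}. Their asymptotic behavior is well understood. Strict convexity suffices for the convergence of primal-dual flows \cite{cmc}, and the oscillations that can persist without it are described in \cite{hl}. You and Mallada \cite{ym} unified several sufficient conditions through an observable certificate, an output that vanishes identically only along equilibria. They also showed that a separable regularization supplies such a certificate for any smooth convex-concave function with a saddle point.

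Much of the recent work concerns speed. Qu and Li \cite{ql} proved global exponential stability of the saddle flow of the augmented Lagrangian for smooth strongly convex objectives and constraint matrices of full row rank. Related estimates come from integral quadratic constraints \cite{dkj}, from semi-global arguments \cite{tql}, and from the curvature of the saddle function \cite{ylm}. All of these bound the rate from below. They leave open whether the exact rate can be found, even for quadratic programs, where the flow is piecewise affine and nonexpansive.

We show that it cannot, and we determine which rates occur. A positive number is the rate of such a quadratic program if and only if it is the supremum of a computable sequence of rationals (Theorem~\ref{th:char}). Thus every rational number below the rate can be certified, and this is the only restriction on the rate. Every terminating method of analysis misses the rate by an absolute constant on some well-conditioned program of a fixed size (Theorem~\ref{th:gap}). For convex-concave functions without an observable certificate, even the convergence of a given trajectory is undecidable (Theorem~\ref{th:traj}).

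Earlier hardness results for predicting the simplex method \cite{fs} and online gradient descent \cite{crw} are at the level of PSPACE. Closest to our work are the undecidability theorems for stability of discrete-time piecewise affine and saturated linear systems \cite{bbkpt,bbkt}, which rest on a construction of Hooper \cite{hooper}. For switched linear systems, boundedness is undecidable \cite{bt}, although the growth rate can be computed to any accuracy. Uncomputable entropies appear in \cite{koiran,hm}, and the form of Theorem~\ref{th:char} is modeled on \cite{hm}. None of these systems is constrained to be a saddle flow. To our knowledge, no uncomputability result was known for the rate of a standard convex optimization method.

Our proof borrows Hooper's recursion, the coding of stacks by real numbers \cite{moore,ss}, the use of two alternating registers in an ODE \cite{branicky}, reversible erasure \cite{bennett}, and the doubling of variables \cite{bateman}. It has two new ingredients. One is an exact, self-rescaling simulation that uses a single layer of positive parts. The other, suggested by the certificate of \cite{ym}, is an output whose zero dynamics determine the worst rate over all initial points.

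Section~\ref{sec:form} sets up the problem. Section~\ref{sec:rates} derives the results on rates from a realization statement, which is proved in Section~\ref{sec:real}. Section~\ref{sec:traj} treats individual trajectories, and Section~\ref{sec:concl} discusses what remains open.

\subsubsection*{Notation}
We write $u_+=\max\{u,0\}$, entrywise for vectors, and $\|\cdot\|$ for the Euclidean norm. A \emph{hinge field} is a vector field $\sum_j g_j(\ell_j(\zeta))_+$ with finitely many rational vectors $g_j$ and rational linear forms $\ell_j$. It is Lipschitz and positively homogeneous. Linear terms are allowed, since $u=u_+-(-u)_+$. A \emph{circuit} is a map built from coordinates and rational constants by sums, products and positive parts.

\section{Problem Formulation}\label{sec:form}

The saddle flow of a continuously differentiable function $S(x,y)$ is
\begin{equation}\label{eq:flow}
\dot x=-\nabla_xS(x,y),\qquad \dot y=\nabla_yS(x,y).
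\end{equation}
We consider the quadratic program
\[
\min_{x\in\R^n}\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax\le b
\]
with $m$ constraints, and its augmented Lagrangian
\begin{align}
S(x,y)={}&\tfrac12x^TQx+c^Tx\notag\\
&+\tfrac1{2\rho}\big(\|(y+\rho(Ax-b))_+\|^2-\|y\|^2\big).\label{eq:aug}
\end{align}
This is the proximal regularization of the ordinary Lagrangian in the multiplier, and it is the function used in \cite{ql}.

\begin{assumption}\label{ass}
The data $(Q,A,b,c,\rho)$ are rational, $Q\succ0$, $\rho>0$, and $A$ has full row rank.
\end{assumption}

We call such data an \emph{instance}. An instance is \emph{normalized} if $\rho=1$, $Q$ is diagonal with entries in $\{\frac12,1\}$, and $\frac14I\preceq AA^T\preceq\frac74I$.

Under Assumption~\ref{ass}, $S$ is strongly convex in $x$ and concave in $y$. Its only saddle point is the KKT point $\zeta_\star=(x_\star,y_\star)$. By \cite[Theorem~1, its proof, and Proposition~2]{ym}, the distance from any trajectory $\zeta=(x,y)$ to $\zeta_\star$ is nonincreasing and tends to zero.

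\begin{definition}[Rate]
The rate of a flow at an equilibrium $\zeta_\star$ is the supremum of all $\alpha\in\R$ for which there is a constant $K$ with
\[
\|\zeta(t)-\zeta_\star\|\le Ke^{-\alpha t}\|\zeta(0)-\zeta_\star\|
\]
for all trajectories and all $t\ge0$. The rate of an instance is that of \eqref{eq:flow}--\eqref{eq:aug}. The rate of a hinge field is taken at the origin, and may be negative.
\end{definition}

\begin{definition}[Semicomputability]
A real number is lower semicomputable if it is the supremum of a computable sequence of rationals. A sequence $(\mu_i)_{i\ge1}$ in $[\frac54,\frac74]$ is admissible if $\mu_i=\inf_Nq_{i,N}$ for a computable array of rationals $q_{i,N}$.
\end{definition}

For example, the sum of $4^{-i}$ over all $i$ such that the $i$th Turing machine halts is lower semicomputable but not computable.

\section{Exponential Convergence Rates}\label{sec:rates}

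\subsection{Main Results}

\begin{theorem}[Characterization of Rates]\label{th:char}
A real number is the rate of an instance if and only if it is positive and lower semicomputable. Each such number is attained by an instance that satisfies strict complementarity.
\end{theorem}

\begin{theorem}[Inapproximability]\label{th:gap}
There are integers $n,m$ and a constant $\delta>0$ such that no algorithm computes, to within $\delta$, the rate of every normalized instance with $n$ variables and $m$ constraints. This holds even when $b=0$ and $c=0$.
\end{theorem}

\begin{remark}
Theorem~\ref{th:gap} applies to any procedure that searches a family of Lyapunov functions or multipliers and then stops. The family may depend on the instance in any computable way. The optimization problems themselves are trivial, since their solution is $x_\star=0$.
\end{remark}

Both theorems rest on the following statement.

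\begin{proposition}[Realization]\label{prop:real}
Let $(\mu_i)$ be admissible. There are integers $n,m$, a rational $\eps_0\in(0,1]$, and an algorithm with the following property. Given $i$ and a rational $\eps\in(0,\eps_0]$, it returns a normalized instance with $n$ variables, $m$ constraints, $b=0$ and $c=0$, whose rate is
\[
\tfrac34-\eps\log\mu_i .
\]
The rate is the same for all rational $(b,c)$ in a nonempty open set on which strict complementarity holds.
\end{proposition}

\subsection{Certifying Rates from Below}

We first show that rates are always lower semicomputable.

\begin{lemma}[Homogeneous Flows]\label{lem:hom}
Let $\Phi_t$ be the flow of a hinge field with rate $\alpha_\star$, and let $\Lambda(t)=\max_{\|\zeta\|=1}\|\Phi_t(\zeta)\|$. For $\alpha\in\R$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\alpha<\alpha_\star$;
\item[(ii)] $e^{\alpha t}\Phi_t(\zeta)\to0$ for every $\zeta$;
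\item[(iii)] $e^{\alpha t}\Lambda(t)\to0$;
\item[(iv)] $e^{\alpha T}\Lambda(T)<1$ for some integer $T\ge1$.
\end{enumerate}
Moreover, $\alpha_\star$ is finite and lower semicomputable.
\end{lemma}

\begin{proof}
Clearly (i) implies (ii), and (iii) implies (iv). By homogeneity, $e^{\alpha t}\Phi_t$ is again a homogeneous flow. Under (ii), compactness of the sphere gives $T_0$ such that this flow at least halves the norm of each point at some time in $[1,T_0]$. Iteration gives (iii). Condition (iv) persists when $\alpha$ is slightly increased, and $\Lambda$ is submultiplicative, so (iv) implies (i).

The Lipschitz constant of the field bounds $|\alpha_\star|$. Euler's method on a fine grid computes $\Lambda(T)$ to any accuracy, so the rationals $\alpha$ satisfying (iv) can be enumerated.
\end{proof}

Place the origin at $\zeta_\star$. Near the origin, the vector field of an instance coincides with a hinge field, whose rate we call $\alpha_0$. Let $\alpha_\infty$ be the rate of the hinge field obtained by setting $b=0$ and $c=0$.

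\begin{lemma}[Near and Far Rates]\label{lem:min}
Both $\alpha_0$ and $\alpha_\infty$ are positive, and the rate of the instance is $\min\{\alpha_0,\alpha_\infty\}$.
\end{lemma}

\begin{proof}
Let $\Phi_t$ be the flow of the instance. Balls around the origin are invariant, so for small $s$ the maps $\zeta\mapsto s^{-1}\Phi_t(s\zeta)$ agree on the unit ball with the first hinge flow. The second hinge field differs from the field of the instance by a bounded amount. By Gronwall's inequality, the same maps converge to its flow as $s\to\infty$, uniformly on the unit sphere for each $t$. Hence the rate is at most $\min\{\alpha_0,\alpha_\infty\}$. All trajectories of both hinge flows tend to zero, so both rates are positive by Lemma~\ref{lem:hom}.

Let $0<\alpha<\min\{\alpha_0,\alpha_\infty\}$. By Lemma~\ref{lem:hom}(iii), there is $T$ such that $\|\Phi_T(\zeta)\|\le e^{-\alpha T}\|\zeta\|$ outside a compact annulus that excludes the origin. Norms are nonincreasing, and by Dini's theorem the time spent in that annulus is uniformly bounded. So the rate is at least $\alpha$.
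\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{th:char}]
Necessity follows from Lemmas~\ref{lem:hom} and~\ref{lem:min}. Conversely, let $\alpha>0$ be lower semicomputable. Enumerate all pairs $(k_i,\eps_i)$ of positive rationals, and let $\mu_i$ be the point of $[\frac54,\frac74]$ nearest to $\exp((\frac34-\alpha/k_i)/\eps_i)$. This expression is decreasing in $\alpha$, so $(\mu_i)$ is admissible.

Take $\eps_0$ from Proposition~\ref{prop:real}. Choose $i$ with $\eps_i=\eps_0$ and with $k_i$ such that the exponential lies in $[\frac54,\frac74]$. The proposition gives a strictly complementary instance with rate $\alpha/k_i$. Multiplying $Q,A,b,c$ by $k_i$ and dividing $\rho$ by $k_i$ multiplies $S$, and hence the rate, by $k_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Let $\mu_i=\frac54$ if the $i$th Turing machine halts, and $\mu_i=\frac74$ otherwise. This sequence is admissible. With $\eps=\eps_0$, the two possible rates differ by $\eps_0\log\frac75$. An estimate within a third of this gap would decide halting.
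\end{proof}

\begin{corollary}
In some fixed dimension, it is undecidable whether the origin is globally asymptotically stable for a given hinge field.
\end{corollary}

\begin{proof}
Add $\alpha\zeta$ to the fields in the last proof, with a rational $\alpha$ strictly between the two rates, and apply Lemma~\ref{lem:hom}.
\end{proof}

\section{Realization of Prescribed Rates}\label{sec:real}

A homogeneous flow can contract in norm while its direction performs a computation. We build a flow that multiplies its own scale by a stored factor $\mu$ in every cycle, and meanwhile tests whether $\mu\le\mu_i$. Any trajectory that fails a test stops growing. Uniform damping then turns the fastest growth into the slowest decay.

The index $i$ enters only through the coefficient $\beta=4^{-i}$. All dimensions, numbers of terms and design constants are independent of $i$.

\subsection{Tests That Cannot Be Avoided}\label{ssec:machine}

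A \emph{stack machine} has finitely many control states and finitely many stacks, each holding an infinite binary word. In one step it reads its control state and the top bits, changes state, and pushes or pops at most one bit.

\subsubsection{Coding}
Code control states by distinct rationals in $[0,1]$, and a word $w$ by $\sum_{l\ge1}2w_l4^{-l}$. The top bit is $0$ or $1$ according as the code $s$ lies in $[0,\frac14]$ or $[\frac12,\frac34]$. Pushing a bit $\iota$ is the map $s\mapsto(s+2\iota)/4$, and popping it is the inverse. Append three coordinates $\lambda\in[0,1]$, $\mu\in[1,2]$ and $\mu'\in[\frac12,1]$.

Fixing a control state and one interval for each stack gives disjoint closed boxes $\mathcal B_1,\dots,\mathcal B_L\subset[0,2]^k$. On $\mathcal B_j$, let $F$ translate the control coordinate and act on the stacks as the machine does. Let it also fix $\mu,\mu'$ and replace $\lambda$ by $(\lambda+2j)/(2L+1)$.

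Each piece of $F$ is an invertible affine map, and the images are disjoint boxes because of $\lambda$. Gluing the pieces with cutoffs $(1-K\operatorname{dist}_{\ell_1}(\cdot,\mathcal B_j))_+$, for large $K$, extends $F$ to a circuit. In the same way we obtain a circuit $F^-$ with $F^-(F(r))=r$ on all the boxes.

\subsubsection{The Printer}
Two stacks with codes $s,s'$ can spell any base-four expansion through $s+s'/2$. Let the \emph{printer} be a stack machine that never depends on or pops a bit it has not pushed itself. It runs through all pairs $(j,N)$ with $N\ge j+2$. For each pair, it rounds $\min\{\frac74,q_{j,1},\dots,q_{j,N}\}$ up to a multiple $q$ of $4^{-N}$. It then spells $4^{-j}$ and $q-1$, with $N$ digits each, on two pairs of stacks and enters a print state.

Whatever lies lower in these stacks, the two values $o_1,o_2$ of $s+s'/2$ then satisfy
\begin{equation}\label{eq:print}
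4^{-j}\le o_1\le\tfrac98\,4^{-j},\qquad q\le1+o_2\le q+2\cdot4^{-N}.
\end{equation}
Consider the test
\begin{equation}\label{eq:test}
\min\{\mu-1-o_2,\ o_1-\beta/2,\ 2\beta-o_1\}\le0 .
\end{equation}
It always holds when $j\ne i$. When $j=i$, it says that $\mu\le1+o_2$. So every print passes if $\mu\le\mu_i$, and some print fails if $\mu>\mu_i$.

\subsubsection{The Scheduler}
The rate involves all initial points, so the printer must be run correctly from every configuration. We use a variant of Hooper's recursion \cite{hooper}.

Add a journal stack of fixed-length records, with four commands. \textsc{Open} pushes a record of the printer's initial state. \textsc{Step} performs one printer step from the state in the top record, and pushes a record of the new state and of the change made. If the new state is the print state, it then passes through a special \emph{test state}. \textsc{Undo} pops a record and reverses its change. \textsc{Close} pops a record. Meaningless records are read as some fixed valid record, so each command takes boundedly many steps.

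With two more stacks $X$ and $Y$, define $\textsc{Run}(X,Y)$ as follows.
\begin{enumerate}
\item \textsc{Open}; push $0$ on $Y$.
\item While the top of $X$ is $1$: $\textsc{Run}(Y,X)$; pop $X$; push $1$ on $Y$; \textsc{Step}.
\item While the top of $Y$ is $1$: pop $Y$; \textsc{Undo}; $\textsc{Run}(Y,X)$; push $1$ on $X$.
\item Pop $Y$; \textsc{Close}; return.
\end{enumerate}
A last stack stores one bit for each pending call, telling whether it came from line 2 or line 3. The roles of $X$ and $Y$ are kept in the control state and are exchanged at every call and return. Every configuration of this machine has a successor. An arbitrary configuration has infinitely many pending calls, which we call \emph{inherited}.

Code this machine as above. Let $\mathcal D$ consist of the points of the boxes that satisfy $\mu\mu'=1$ and, in the test state, also \eqref{eq:test}. The set $\mathcal D$ is compact. It is the zero set of a scalar circuit $e_\beta$ in which $\beta$ appears as a constant.

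\begin{lemma}[Forced Tests]\label{lem:tests}
Some forward orbit of $F$ with $\mu=\mu_i$ stays in $\mathcal D$. For each $\bar\mu>\mu_i$, there is $N_0$ such that no $r$ with $\mu\ge\bar\mu$ has $r,F(r),\dots,F^{N_0}(r)\in\mathcal D$.
\end{lemma}

\begin{proof}
Let $|X|\le\infty$ be the number of leading ones of $X$. The \emph{size} of a call is the value of $|X|$ at line 1. A call of finite size $N$ makes inner calls only of sizes below $N$. By induction, it performs the first $N$ steps of a fresh copy of the printer, and returns with all stacks restored. A call of infinite size therefore runs the printer forever. All its tests, including those of its inner calls, come from correct prints. This gives the first claim.

Next we show that every run begins calls of unbounded or infinite size. Suppose that all calls begun during a run have size at most $N$. They all return. In an inherited call, each full pass of line 2 makes a call of size $|Y|$ and raises $|Y|$ by one. Each full pass of line 3 lowers $|Y|$ by one and makes a call of that size. So both loops end, and the inherited calls return one after another.

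Let $N_j$ be the value of $|X|$ when the $j$th inherited call returns. The next one resumes with $|Y|=N_j$. Whether it resumes in line 2 or line 3, it pushes at least $N_j+1$ ones on $X$ in line 3. Hence $N_{j+1}\ge N_j+1$. If $N_j\ge1$, it also begins a call of size at least $N_j-1$. Hence $N_j\le N+1$ for all $j$, a contradiction. Every run thus contains arbitrarily long correct executions of the printer.

Now take an orbit of $F$ that stays in $\mathcal D$. Associate a word with each initial stack coordinate by popping for as long as the value stays in the two intervals, and then padding with zeros. The orbit has the same control states and top bits as the run on these words, and \eqref{eq:print} holds at its correct prints. So $\mu\le\mu_i$. The second claim follows by compactness of $\mathcal D$ and continuity of $F$.
\end{proof}

\subsection{Exact Simulation in Continuous Time}\label{ssec:sim}

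\begin{lemma}[Simulation]\label{lem:sim}
There are a hinge field $G$ on some $\R^d$, a rational polyhedral cone $\Pi$, a sum $\tau$ of two coordinates, and positive integers $K,P$ with $\|a\|_\infty\le K\tau(a)$ on $\Pi$, such that the following hold for $\gamma_i=(\log\mu_i)/P$.
\begin{enumerate}
\item[(a)] Some trajectory of $\dot a=G(a)$ stays in $\Pi$ and has $t^{-1}\log\tau(a(t))\to\gamma_i$.
\item[(b)] For each $\gamma>\gamma_i$ there is $T>0$ such that every trajectory that stays in $\Pi$ on $[0,T]$, with $\tau(a(0))=1$, has $\tau(a(T))<e^{\gamma T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Instructions.} Define the pulse
\[
B(s;f,f')=\sum_{\kappa,\kappa'=\pm1}\kappa\kappa'\big(s+\tfrac12\kappa f+\tfrac12\kappa'f'\big)_+ .
\]
It is odd in $f$ and in $f'$. For $f,f'\ge0$, it is the convolution of the indicators of the centered intervals of lengths $f$ and $f'$. Hence it is even in $s$, has the sign of $ff'$, and vanishes when $2|s|\ge|f|+|f'|$. Also
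\begin{equation}\label{eq:pulse}
\int_\R B\,ds=ff',\qquad |B(0;f,f')|=\min\{|f|,|f'|\}.
\end{equation}

The system has two identical \emph{banks}. Each consists of a timer $\theta$, a unit $v$, data $R\in\R^k$ and scratch coordinates $w$. Bars denote the other bank. We start from $\dot\theta=v$, with all other derivatives zero. An \emph{instruction in slot} $j\in\mathbb Z$ adds
\[
\eta^{-2}B(\theta-jv;\eta f,\eta f')
\]
to the derivative of one target coordinate. Here $f,f'$ are linear forms in $(v,R,w)$ that do not involve the target, and $\eta>0$ is a small rational.

Suppose that $v>0$, $f$ and $f'$ are constant, that $\theta=vs$ in a local time $s$, and that $\eta(|f|+|f'|)\le v/2$. Then the instruction acts only for $|s-j|\le\frac14$, and it adds exactly $ff'/v$ to the target, monotonically. Since the pulse is even, the time integral of the target is afterwards the same as if the increment had occurred at $s=j$.

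Measured in units of $v$, an instruction adds a product of two affine functions. To add $\pm f_+$ to a scratch coordinate, use a private scratch buffer $u$ and put the permanent term $\pm u_+$ in the equation of that coordinate. Add $f$ to $u$ in one slot and $-f$ in the next. Then $u$ has the sign of $f$ throughout, and $\int u\,ds=f$. Consecutive slots can therefore evaluate any circuit of $r=R/v$ into $w$, gate by gate. They can later clear $w$ by subtracting in reverse order.

\emph{Step 2: The cycle.} Take $J$ large enough for the following program, and set $P=2J+2$. The numbers $\mu,\mu'$ are coordinates of $r$.
\begin{itemize}
\item Slots $1,\dots,J$ first evaluate $e_\beta(r)$ and copy it, by one instruction, to a reserved scratch coordinate $w_0$. They evaluate $\mu F(r)$. They add $-(P-j_1)\mu v$ to $\bar\theta$, then $\mu v$ to $\bar v$ in slot $j_1$, and then $\mu vF(r)$ to $\bar R$. Finally they clear $w$.
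\item Slots $-J,\dots,-1$ evaluate $\mu'F^-(r)$. They subtract $\mu'vF^-(r)$ from $\bar R$, then $\mu'v$ from $\bar v$ in slot $j_2$, and then $(P+j_2)\mu'v$ from $\bar\theta$. Finally they clear $w$.
\end{itemize}
At a \emph{checkpoint} $(v_0,r)$, one bank has $v=v_0>0$ and $R=v_0r$ with $r\in[0,4]^k$, and all other coordinates of both banks vanish. We claim that if $r\in\mathcal D$, then after time $P$ the other bank is at the checkpoint $(\mu v_0,F(r))$.

By uniqueness of solutions, it suffices to check that the intended execution triggers no unintended pulse. In that execution all bank coordinates are bounded by $K_1v_0$, with $K_1$ independent of $\eta$, $r$ and $\beta$. For small $\eta$, a pulse therefore vanishes whenever $|\theta-jv|\ge v_0/4$.

On $[0,J+1]$ the old bank executes its positive slots. While it sets $\bar\theta$, we have $(\bar v,\bar R,\bar w)=0$, so the pulses of the new bank vanish. After that, $0\le\bar v\le\mu v_0$ and $\bar\theta$ is nondecreasing. Once slot $j_1$ has passed, $\bar\theta=\mu v_0(t-P)$. Thus, from the moment $\bar\theta$ is set until time $J+1$, we have $\bar\theta-j\bar v\le-\mu v_0$ for all $|j|\le J$. The new bank stays silent.

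On $[J+1,P]$ the new bank executes its negative slots. They subtract $v_0r$, $v_0$ and $(P+j_2)v_0$, which are exactly the contents of the old bank. Until its timer is erased, the old bank has $\theta-jv\ge v_0$ for all $|j|\le J$. While its timer is being erased, it has $(v,R,w)=0$. So it stays silent too, and the claim follows.

We take $\eta$ small enough that the initial evaluation of $e_\beta$ is also correct for every $r\in[0,4]^k$.

\emph{Step 3: The cone.} Let $\tau$ be the sum of the two units, and let $\sigma$ be the first timer minus the second. During a cycle,
\begin{equation}\label{eq:sigma}
v_0\le\tau\le3v_0,\qquad |\sigma|\ge v_0\min\{t,P-t\}.
\end{equation}
The sign of $\sigma$ alternates from one cycle to the next.

Add two coordinates with $\dot\omega_\pm=(\pm\sigma)_+$. For each bank, and each coordinate $u$ of its own scratch or of the other bank, add a \emph{monitor} with derivative $B(\sigma;\eta v,\eta u)$. This completes $G$. Within time $\frac12$ of either end of a cycle we have $vu=0$, and at other times $|\sigma|\ge v_0/2$. So, for small $\eta$, monitors are constant during a cycle.

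Define $\Pi$ by requiring that all monitors and both copies of $w_0$ vanish, that $0\le R\le4\tau$ entrywise in both banks, and that
\[
\tau\le12\,\omega_\pm,\qquad \|a\|_\infty\le K\tau .
\]
Start at a checkpoint $(1,r)$ with $\mu\in[\frac54,2]$, $\omega_\pm=1$ and zero monitors. In cycle $l=0,1,\dots$, one of $\omega_\pm$, alternately, gains between $\mu^l$ and $2K_1P\mu^l$. During that cycle both therefore lie between $\mu^{l-2}$ and $(1+10K_1P)\mu^l$. For large $K$ we obtain two facts.
\begin{enumerate}
\item[(F1)] Such a trajectory stays in $\Pi$ during its first $l$ cycles if $r,\dots,F^{l-1}(r)\in\mathcal D$ and $F^l(r)\in[0,2]^k$.
\item[(F2)] From any checkpoint with $r\notin\mathcal D$, the trajectory leaves $\Pi$ within time $P$, because $w_0$ becomes nonzero.
\end{enumerate}
Part (a) follows from (F1) and Lemma~\ref{lem:tests}.

\emph{Step 4: The upper bound.} Consider a trajectory in $\Pi$ on $[0,T]$ that starts with $\tau=1$. It never reaches the origin, so $\tau>0$. Let $t_0$ be the first zero of $\sigma$, or $T$ if there is none. One of $\omega_\pm$ is constant on $[0,t_0]$, so $\tau\le12K$ at time $t_0$.

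If $t_0<T$, choose a bank with $v(t_0)>0$. The monitors have zero derivative. By \eqref{eq:pulse}, the scratch of this bank and the whole other bank vanish at $t_0$. Since $\sigma=0$, its own timer vanishes as well. The state is therefore a checkpoint. By (F2), each later complete cycle starts in $\mathcal D$ and multiplies $\tau$ by $\mu$.

Choose $\bar\mu$ with $\mu_i<\bar\mu<e^{\gamma P}$. By Lemma~\ref{lem:tests}, either $\mu<\bar\mu$ or there are at most $N_0$ complete cycles. The remaining time, less than $P$, contributes a bounded factor because $G$ is Lipschitz. Hence $\tau(a(T))\le K'\max\{2^{N_0},\bar\mu^{T/P}\}$ for a constant $K'$. This proves (b).
\end{proof}

\subsection{An Output That Determines the Rate}\label{ssec:alarm}

The field $G$ has no saddle structure, and its trajectories outside $\Pi$ may grow too fast. We remove both defects at once.

Write $G(a)=\sum_jg_j(\ell_j(a))_+$, scaled so that $\ell_j\le\tau$ on $\Pi$ for all $\beta\in[0,1]$. Introduce a scalar $p$, mirror variables $\hat a\in\R^d$ and $\hat p\in\R$, and the linear form $h=\tau(a)-p$. Let $\varphi_l(a,p,\hat a)\le0$ list the defining inequalities of $\Pi$, together with $\pm h\le0$ and $\pm\hat a_j/2\le0$ for all $j$. Equalities in $\Pi$ count as two inequalities. Set
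\begin{align*}
W(u,p)&=\tfrac12u_+^2-\tfrac12(u-p)_+^2,\\
\Gamma(u,s,p)&=\tfrac12\big[W(u+s,p)-W(u-s,p)\big].
\end{align*}
With $M_0=\sum_j|\tau(g_j)|$ and $M=4M_0+4$, define
\begin{align}
H={}&\sum_j\Gamma\big(\ell_j(a),\,g_j^T\hat a+\tau(g_j)\hat p,\,p\big)\notag\\
&+M\sum_l\Gamma(\varphi_l,-\hat p,p).\label{eq:H}
\end{align}
Consider the hinge field
\begin{equation}\label{eq:mirror}
\dot a=\nabla_{\hat a}H,\quad\dot p=\partial_{\hat p}H,\quad
\dot{\hat a}=\nabla_aH,\quad\dot{\hat p}=\partial_pH .
\end{equation}
Write $\Gamma_1,\Gamma_2,\Gamma_3$ for the partial derivatives of $\Gamma$. The output we use is
\[
E=\sum_l\Gamma_2(\varphi_l,-\hat p,p).
\]

\begin{lemma}[Zero Dynamics Determine the Rate]\label{lem:alarm}
The rate of \eqref{eq:mirror} is $-\gamma_i$.
\end{lemma}

\begin{proof}
Put $\varsigma(u,p)=u_+-(u-p)_+$. For $p\ge0$ it equals $\min\{u_+,p\}$. For $p<0$ it lies in $[p,0]$, and equals $p$ when $u\ge0$. Differentiation gives
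\begin{align*}
\Gamma_1&=\tfrac12[\varsigma(u+s,p)-\varsigma(u-s,p)],\\
\Gamma_2&=\tfrac12[\varsigma(u+s,p)+\varsigma(u-s,p)],\\
\Gamma_3&=\tfrac12s+\tfrac14\big(|u-p+s|-|u-p-s|\big).
\end{align*}

\emph{Step 1: The zero set of $E$.} At $s=0$ we have $\Gamma_1=\Gamma_3=0$, so the subspace $(\hat a,\hat p)=0$ is invariant. For $p>0$, all terms of $E$ are nonnegative and, for each $l$,
\begin{equation}\label{eq:E}
E\ge\tfrac12\min\{(\varphi_l+|\hat p|)_+,\,p\}.
\end{equation}
In particular $E\ge\frac12\min\{|h|+|\hat p|,p\}$. Thus, for $p>0$, we have $E=0$ exactly when $a\in\Pi$, $p=\tau(a)$ and $(\hat a,\hat p)=0$. On this set, \eqref{eq:mirror} reduces to $\dot a=G(a)$ and $\dot p=\tau(G(a))$. Lemma~\ref{lem:sim}(a) shows that the rate is at most $-\gamma_i$.

\emph{Step 2: It suffices to bound $p$.} Since $|\Gamma_1|,|\Gamma_2|\le|p|$, the derivatives of $a$, $\hat a$ and $p$ are $O(|p|)$. In particular, $p$ either keeps its sign or vanishes identically. Since $|\Gamma_3-s/2|\le|u-p|/2$,
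\[
\dot{\hat p}=-M_1\hat p+O(\|(a,p,\hat a)\|)
\]
with a constant $M_1\ge(M-M_0)/2>0$. So for $\gamma>0$, a bound $p=O(e^{\gamma t})$ implies the same bound for the whole state. By Lemma~\ref{lem:hom}, it remains to prove this bound on $p$ for each trajectory and each $\gamma>\gamma_i$.

\emph{Step 3: Trajectories that shut down.} From \eqref{eq:H},
\begin{equation}\label{eq:p}
|\dot p+ME|\le M_0|p| .
\end{equation}
If $p<0$, all terms of $E$ are nonpositive, and one of the two terms for $\pm h$ is at most $p/2$. Then $\dot p\ge2|p|$, so $p\to0$.

Let $p>0$. The contributions of the first sum in \eqref{eq:H} cancel in $\dot h=\tau(\dot a)-\dot p$. Therefore
\begin{equation}\label{eq:h}
\dot h=M\sum_l\big[\Gamma_2+\tau(\nabla_{\hat a}\varphi_l)\Gamma_1\big]\ge\tfrac M2E,
\end{equation}
where the derivatives are evaluated at $(\varphi_l,-\hat p,p)$. The inequality uses $|\Gamma_1|\le\Gamma_2$ and $|\tau(\nabla_{\hat a}\varphi_l)|\le\frac12$. So $h$ is nondecreasing.

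Suppose that $h$ is ever positive. While $0<h<p$, relations \eqref{eq:E}--\eqref{eq:h} give
\[
\tfrac d{dt}\log(h/p)\ge M/4-M_0=1 .
\]
Hence $h\ge p$ at some time. Whenever $h\ge p$, we have $\dot p\le(M_0-M/2)p\le-2p$. So the inequality $h\ge p$ persists, and $p\to0$.

\emph{Step 4: The remaining trajectories.} Suppose that $p>0$ and $h\le0$ forever. Then $\int_0^\infty E\,dt<\infty$ by \eqref{eq:h}. Take $T$ from Lemma~\ref{lem:sim}(b). We claim that, for all large $t$,
\begin{equation}\label{eq:claim}
p(t)\ge1\ \Longrightarrow\ p(t+T)\le e^{\gamma T}p(t).
\end{equation}
Otherwise choose violating times $t_j\to\infty$. Shift the trajectory by $t_j$ and divide it by $p(t_j)$. This gives solutions on $[0,T]$ for which $p$ is bounded above and away from zero, uniformly in $j$, and $\int_0^TE\,dt\to0$.

At suitable times in $[0,T]$, the values of $E$ on these solutions tend to zero. By \eqref{eq:E}, the values of $h$, $\hat a$, $\hat p$ and $(\|a\|_\infty-K\tau(a))_+$ tend to zero at those times. The states there are thus bounded. Since the field is Lipschitz, a subsequence of the solutions converges uniformly on $[0,T]$. The limit is a solution with $E\equiv0$, $p>0$, $p(0)=1$ and $p(T)\ge e^{\gamma T}$. By Step~1, this contradicts Lemma~\ref{lem:sim}(b).

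Together with $\dot p=O(p)$, \eqref{eq:claim} gives $p=O(e^{\gamma t})$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:h} is a dissipation inequality with output $E$, as in the argument of \cite{ym}. There, the motions with zero output are equilibria. Here they are the computations that pass every test.
\end{remark}

\subsection{Reduction to a Quadratic Program}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
\emph{Step 1: A convex-concave function.} Put $\xi=(a-\hat a,p-\hat p)$, $\psi=(a+\hat a,p+\hat p)$ and $\zeta=(\xi,\psi)$. By the chain rule, \eqref{eq:mirror} is the saddle flow of $2H$ in these coordinates. Define
\begin{equation}\label{eq:S0}
S_0(\xi,\psi)=\tfrac38\|\xi\|^2-\tfrac38\|\psi\|^2+2\eps PH .
\end{equation}
By homogeneity, the trajectories of its saddle flow are $e^{-3t/4}\zeta(\eps Pt)$, where $\zeta(\cdot)$ solves \eqref{eq:mirror}. By Lemma~\ref{lem:alarm}, its rate is $\alpha_\star=\frac34-\eps\log\mu_i$.

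Write $2\eps PH=\frac12\sum_j\kappa_j(\nu_j^T\zeta)_+^2$ with rational $\kappa_j,\nu_j$. Choose $\eps_0\le1$ so that $\sum_j|\kappa_j|\|\nu_j\|^2\le\frac14$ for all $\beta\in[0,1]$ and $\eps\le\eps_0$. Then $S_0$ is $\frac12$-strongly convex in $\xi$ and $\frac12$-strongly concave in $\psi$.

For $\kappa_j<0$, use $-u_+^2=(-u)_+^2-u^2$. This expresses $\frac18\|\zeta\|^2+2\eps PH$ as a nonnegative combination of squared positive parts plus a positive semidefinite quadratic form. By symmetric elimination and the four-square theorem, a rational positive semidefinite form in $l$ variables is a sum of $4l$ squares of rational linear forms, and these can be computed. Using also $u^2=u_+^2+(-u)_+^2$, we obtain rational matrices $C_1,C_2$ of fixed size with
\begin{equation}\label{eq:C}
S_0=\tfrac14\|\xi\|^2-\tfrac12\|\psi\|^2+\tfrac12\|(C_1\xi+C_2\psi)_+\|^2 .
\end{equation}
Adding the values at $\zeta$ and $-\zeta$ gives
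\[
\|C_1\xi+C_2\psi\|^2=\tfrac12\|\zeta\|^2+\sum_j\kappa_j(\nu_j^T\zeta)^2 ,
\]
which lies between $\frac14\|\zeta\|^2$ and $\frac34\|\zeta\|^2$. In particular, $C_2$ is injective and $\|C_1\|^2,\|C_2\|^2\le\frac34$.

\emph{Step 2: The instance.} Compute a rational matrix $C_3$ of fixed size with $C_3C_3^T=I-C_2C_2^T$. Take $x=(\xi,z)$, $\rho=1$, and the program
\[
\min\ \tfrac14\|\xi\|^2+\tfrac12\|z\|^2\quad\text{s.t.}\quad C_1\xi+C_3z\le0 .
\]
It is normalized, since $AA^T=I+C_1C_1^T-C_2C_2^T$. With $u=C_1\xi+C_3z+y$, its flow is
\[
\dot\xi=-\tfrac12\xi-C_1^Tu_+,\quad \dot z=-z-C_3^Tu_+,\quad \dot y=u_+-y .
\]
Set $\psi=C_2^Ty$ and $\tilde z=z+C_3^Ty$. Then
\begin{equation}\label{eq:red}
\begin{gathered}
\dot{\tilde z}=-\tilde z,\qquad\dot\psi=-\psi+C_2^Tu_+,\\
u=C_1\xi+C_2\psi+C_3\tilde z .
\end{gathered}
\end{equation}
When $\tilde z=0$, the pair $(\xi,\psi)$ follows the saddle flow of \eqref{eq:C}. Since $C_2^T$ is onto, every trajectory of that flow arises in this way. The rate of the instance is thus at most $\alpha_\star$.

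In general, $(\xi,\psi)$ follows that flow with a forcing term $O(e^{-t})$. Let $0<\alpha<\alpha_\star$. Lemma~\ref{lem:hom}(iv) and Gronwall's inequality give $T$ with
\[
\|\zeta(t+T)\|\le e^{-\alpha T}\|\zeta(t)\|+O(e^{-t}).
\]
As $\alpha<1$, it follows that $\zeta$, then $u$, and then $y$ and $z$ are $O(e^{-\alpha t})$. By Lemma~\ref{lem:hom}, the rate equals $\alpha_\star$. All the data are computable from $i$ and $\eps$.

\emph{Step 3: Strict complementarity.} Choose $(a,\hat a,\hat p)$ generic, and then $p>0$ small and generic. At this point, no nonzero row of $[C_1\ C_2]$ vanishes, and $|h|>p$. Each argument $u\pm s$ of $W$ in \eqref{eq:H} either exceeds $p$ in absolute value or is identically a multiple of $p$.

Near this point, $H$ is therefore quadratic, and $\dot p,\dot a,\dot{\hat a}$ are constant multiples of $p$. By \eqref{eq:E} and \eqref{eq:p}, $\partial\dot p/\partial p<0$. Also $\partial\dot{\hat p}/\partial\hat p=\partial_p\partial_{\hat p}H=\partial\dot p/\partial p$. In the order $(p,a,\hat a,\hat p)$, the Jacobian of \eqref{eq:mirror} is triangular with nonpositive diagonal. So the Jacobian of the saddle flow of $S_0$ has only real eigenvalues, all at most $-\frac34$.

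Let $\mathcal I$ index the positive entries of $C_1\xi+C_2\psi$ at this point. Take $b=\mathbf 1_{\mathcal I^c}$ and $c=-A^T\mathbf 1_{\mathcal I}$. The KKT point is $(0,\mathbf 1_{\mathcal I})$. It is strictly complementary with active set $\mathcal I$, and both properties persist for nearby $(b,c)$.

The reduction \eqref{eq:red} also applies to the linearized flow, with $u_+$ replaced by the restriction of $u$ to $\mathcal I$. It shows that the eigenvalues are those just found, together with $-1$. Hence $\alpha_0\ge\frac34>\alpha_\star=\alpha_\infty$, and Lemma~\ref{lem:min} completes the proof.
\end{proof}

\section{Application: Convergence of a Given Trajectory}\label{sec:traj}

An observable certificate proves that all trajectories converge. When only some of them do, one might look for a certificate that depends on the initial point. No complete notion of this kind exists.

\begin{theorem}[No Complete Certificate]\label{th:traj}
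There is a convex-concave, piecewise quadratic function $S$, with rational coefficients, a Lipschitz gradient and a saddle point at the origin, such that the set of rational initial points from which \eqref{eq:flow} converges is not computably enumerable.
\end{theorem}

\begin{proof}
Code a universal stack machine as in Section~\ref{ssec:machine}, without printer or scheduler. Let $\mathcal D$ now consist of the points of its non-halting boxes with $\mu\mu'=1$. Build $G$, $\Pi$, $H$ and $S_0$ as before, with $\eps=\eps_0$. Facts (F1) and (F2), Step~1 of the proof of Lemma~\ref{lem:alarm}, and \eqref{eq:h} do not use Lemma~\ref{lem:tests}, so they remain valid.

On the invariant subspace $(\hat a,\hat p)=0$ we have $\xi=\psi=(a,p)$. Let $\ell(\xi)$ be the linear form that equals $h/2$ there. Its norm is below one. For a rational $\Omega>0$ to be chosen, set
\[
S=S_0(\xi,\psi)+\tfrac12(\ell(\xi)+x_1-2x_2)_+^2+\Omega x_1y_1 .
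\]
This function is convex in $(\xi,x_1,x_2)$ and concave in $(\psi,y_1)$. With $f=(\ell(\xi)+x_1-2x_2)_+$ and $Z=x_1+\mathrm iy_1$, its saddle flow satisfies
\[
\dot Z=\mathrm i\Omega Z-f,\qquad\dot x_2=2f .
\]

Given an input of the machine, start at its rational checkpoint as in (F1), with $\mu=\frac32$ and $p=\tau(a)$. Set the mirror variables and $x_1,x_2,y_1$ to zero. Until the machine halts, the trajectory follows the damped simulation, and $h=f=0$. If it never halts, the trajectory converges to the origin.

Suppose that it halts. Move the time origin to the halting checkpoint, and rescale so that $\tau=1$. The state now lies in a compact set independent of the input. Let $\ell^\circ(t)$ be the value of $\ell$ along the saddle flow of $S_0$ alone from this state. By (F2) and \eqref{eq:h}, $\ell^\circ$ is nonnegative and not identically zero on $[0,T_1]$, where $T_1=1/\eps$. Compactness and strong convexity-concavity give $\delta_1,K_2>0$, independent of the input and of $\Omega$, with
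\[
\int_0^{T_1}\ell^\circ\,dt\ge\delta_1,\qquad\ell^\circ(t)\le K_2e^{-t/2}.
\]

Let $U(t)=\int_0^tf\,ds$. Then $x_2=2U$ and $|x_1|\le U$. The saddle flow of $S_0$ is nonexpansive and is forced by a term of norm at most $f$, so $|\ell(\xi)-\ell^\circ|\le U$. Therefore
\[
\ell^\circ-6U\le f\le(\ell^\circ-2U)_+ .
\]
The left inequality gives $U(T_1)\ge\delta_1/(1+6T_1)$. The right one then gives $f=0$ after a time $T_2\ge T_1$ that is independent of the input and of $\Omega$. Choose $\Omega<1/T_2$. For $t\ge T_2$,
\[
|Z(t)|=\Big|\int_0^{T_2}e^{-\mathrm i\Omega s}f(s)\,ds\Big|\ge U(T_2)\cos1>0,
\]
and $Z$ rotates forever.

So the trajectory converges exactly when the machine does not halt. The set of such inputs is not computably enumerable.
\end{proof}

If convergence from a rational point were equivalent to the existence of a finite, mechanically checkable certificate, then searching through certificates would enumerate the set in Theorem~\ref{th:traj}. By contrast, the separable regularization of \cite{ym}, applied to the same $S$, converges from every initial point. Convergence can thus be enforced by design in cases where it cannot be decided by analysis.

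\section{Conclusion}\label{sec:concl}

This paper shows that the exponential rates of augmented Lagrangian saddle flows on strongly convex quadratic programs with rational data and independent constraints are exactly the positive lower semicomputable numbers. Certified bounds can always be improved toward the true rate, but no algorithm can tell in general when they are close. For piecewise quadratic convex-concave functions, the convergence of a single trajectory admits no complete system of certificates.

The dimensions in our construction are large and the gap $\delta$ is small, so estimates within a moderate factor are not ruled out. The simulation is exact, and we claim no robustness to perturbations of $Q$ or $A$. Our proof does not cover flows with a discontinuous projection on the vector field, or the separably regularized flows of \cite{ym}. Whether their rates are computable remains open.

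\begin{thebibliography}{99}
\bibitem{lrp} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{ahu} K. J. Arrow, L. Hurwicz, and H. Uzawa, \emph{Studies in Linear and Non-Linear Programming}. Stanford Univ. Press, 1958.
\bibitem{cmc} A. Cherukuri, E. Mallada, and J. Cort\'es, ``Asymptotic convergence of constrained primal-dual dynamics,'' \emph{Syst. Control Lett.}, vol. 87, 2016.
\bibitem{hl} T. Holding and I. Lestas, ``Stability and instability in saddle point dynamics,'' Parts I and II, arXiv:1707.07349 and arXiv:1707.07351.
\bibitem{ym} P. You and E. Mallada, ``Saddle flow dynamics: Observable certificates and separable regularization,'' arXiv:2009.14714.
\bibitem{ql} G. Qu and N. Li, ``On the exponential stability of primal-dual gradient dynamics,'' \emph{IEEE Control Syst. Lett.}, vol. 3, 2019.
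\bibitem{dkj} N. K. Dhingra, S. Z. Khong, and M. R. Jovanovi\'c, ``The proximal augmented Lagrangian method for nonsmooth composite optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{tql} Y. Tang, G. Qu, and N. Li, ``Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization,'' \emph{Syst. Control Lett.}, vol. 144, 2020.
\bibitem{ylm} P. You, Y. Liu, and E. Mallada, ``A function-centric analysis of saddle flow dynamics: Stability and algorithm design,'' arXiv:2409.05290.
\bibitem{fs} J. Fearnley and R. Savani, ``The complexity of the simplex method,'' arXiv:1404.0605.
\bibitem{crw} V. Chatziafratis, T. Roughgarden, and J. R. Wang, ``On the computational power of online gradient descent,'' arXiv:1807.01280.
\bibitem{bbkpt} V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis, ``Deciding stability and mortality of piecewise affine dynamical systems,'' \emph{Theor. Comput. Sci.}, vol. 255, 2001.
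\bibitem{bbkt} V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, ``The stability of saturated linear dynamical systems is undecidable,'' \emph{J. Comput. Syst. Sci.}, vol. 62, 2001.
\bibitem{hooper} P. K. Hooper, ``The undecidability of the Turing machine immortality problem,'' \emph{J. Symb. Logic}, vol. 31, 1966.
\bibitem{bt} V. D. Blondel and J. N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Syst. Control Lett.}, vol. 41, 2000.
\bibitem{koiran} P. Koiran, ``The topological entropy of iterated piecewise affine maps is uncomputable,'' \emph{Discrete Math. Theor. Comput. Sci.}, vol. 4, 2001.
\bibitem{hm} M. Hochman and T. Meyerovitch, ``A characterization of the entropies of multidimensional shifts of finite type,'' \emph{Ann. of Math.}, vol. 171, 2010.
\bibitem{moore} C. Moore, ``Unpredictability and undecidability in dynamical systems,'' \emph{Phys. Rev. Lett.}, vol. 64, 1990.
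\bibitem{ss} H. T. Siegelmann and E. D. Sontag, ``On the computational power of neural nets,'' \emph{J. Comput. Syst. Sci.}, vol. 50, 1995.
\bibitem{branicky} M. S. Branicky, ``Universal computation and other capabilities of hybrid and continuous dynamical systems,'' \emph{Theor. Comput. Sci.}, vol. 138, 1995.
\bibitem{bennett} C. H. Bennett, ``Logical reversibility of computation,'' \emph{IBM J. Res. Dev.}, vol. 17, 1973.
\bibitem{bateman} H. Bateman, ``On dissipative systems and related variational principles,'' \emph{Phys. Rev.}, vol. 38, 1931.
\end{thebibliography}

\end{document}
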